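# A Short Proof of Exactness for Semidefinite Relaxations of the Generalized Extended Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized extended trust region subproblem minimizes a quadratic function subject to one possibly nonconvex quadratic constraint and a conic linear constraint. Jiang and Li proved that its semidefinite programming (SDP) relaxation is exact under a two-part condition. The nonnegative multipliers that make the Lagrangian convex must form an interval with nonempty interior. At each endpoint where the Hessian loses rank, a conic linear system must have a solution outside the common null space of the two quadratic forms. We give a short proof of this theorem, which projects a violated multiplier onto the interval and solves one scalar quadratic equation. It uses no duality, optimality conditions, or simultaneous diagonalization, and it treats all configurations of the interval at once. The Slater and nonconvexity assumptions of the original theorem are not needed. We also prove a converse. If some nonnegative multiplier gives a positive definite Hessian and the conic constraint is feasible, then the condition at the nonzero endpoints is equivalent to exactness for every constant term in the quadratic constraint.

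**Keywords:** quadratically constrained quadratic programming • extended trust region subproblem • semidefinite programming • matrix pencil

## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
\min\quad & f_1(z):=\tfrac12 z^TCz+c^Tz\\
\text{s.t.}\quad & f_2(z):=\tfrac12 z^TBz+b^Tz+e\le 0,\\
& A^Tz-d\le_{\mathcal K}0 .
\end{aligned}\tag{P$_0$}
$$

Here $C$ and $B$ are arbitrary real symmetric $n\times n$ matrices, $A\in\mathbb R^{n\times m}$, and $\mathcal K\subseteq\mathbb R^m$ is a closed convex cone. The inequality $a\le_{\mathcal K}0$ means $-a\in\mathcal K$. Following Jiang and Li [8], we call (P$_0$) the *generalized extended trust region subproblem* (GETRS). Its SDP relaxation is

$$
\begin{aligned}
\min\quad & \tfrac12 C\bullet Z+c^Tz\\
\text{s.t.}\quad & \tfrac12 B\bullet Z+b^Tz+e\le0,\\
& A^Tz-d\le_{\mathcal K}0,\qquad Z\succeq zz^T .
\end{aligned}\tag{SDP$_0$}
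$$

Without the conic constraint, (P$_0$) is the generalized trust region subproblem (Moré [11]). Its relaxation is exact under strict feasibility, by the S-lemma (Yakubovich [16]). One additional linear inequality can already create a gap, even over a ball (Sturm and Zhang [13]). For a ball with linear inequalities, successively weaker sufficient conditions for exactness were found by Jeyakumar and Li [6], Hsia and Sheu [4], and Locatelli [9]. Ho-Nguyen and Kılınç-Karzan [3] allowed a conic constraint, and Huy et al. [5] recently obtained related convexity results for systems of convex quadratic constraints. Jiang and Li [8] allowed an arbitrary matrix $B$. Their condition is expressed through the closed interval

$$
I_{PSD}=\{\lambda\ge0:\ C+\lambda B\succeq0\}
$$

and is recalled below as Condition 2.1.

Two exactness arguments appear in [8]. The proof of the main result, [8, theorem 2.1], diagonalizes $C$ and $B$ and passes to a second order cone program in the manner of Ben-Tal and den Hertog [1]. It then invokes the Slater condition and analyzes the Karush–Kuhn–Tucker system. The proof of [8, theorem 2.2] works in the original variables, with relaxations that extend those of [7]. It distinguishes whether $B\succeq0$, which constraint is active at an optimal solution, and whether the left endpoint of $I_{PSD}$ is zero, and it uses three separate quadratic equations. The closest other argument we know is that of Wang and Kılınç-Karzan [15, lemma 3 and remark 4]. It rounds any feasible point of the relaxation, in three cases according to the sign of $f_2$. It has no conic constraint, and it assumes that $C+\lambda B\succ0$ for some $\lambda\ge 0$ and that neither function is convex. Convex functions and singular pencils are treated there by further arguments.

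All these proofs move along a null vector of $C+uB$, for an endpoint $u$ of $I_{PSD}$, until $f_2$ vanishes. This step goes back at least to the hard case of Moré and Sorensen [12], and we use it too. We also take from [15] the idea of rounding arbitrary feasible points. Our contribution is the rule for choosing $u$. A point that needs rounding violates $f_1+\mu f_2\le t$ for some $\mu\ge0$, where $t$ is its relaxed objective value. We let $u$ be the point of $I_{PSD}$ nearest to $\mu$. This choice forces both the existence of the null vector and the correct sign of its curvature, so the case distinctions above disappear. Under Condition 2.1, one short lemma then yields both theorems of [8], without their Slater and nonconvexity assumptions.

Section 2 proves the lemma and the exactness theorem and records two variants. Section 3 proves a converse for pencils that contain a positive definite matrix at a nonnegative multiplier. Section 4 concludes.

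### 1.1. Notation

We write

$$
Q_\lambda=C+\lambda B,\qquad L_\lambda=f_1+\lambda f_2,\qquad D=\{z:A^Tz-d\le_{\mathcal K}0\},
$$

and $N=\operatorname{Null}(C)\cap\operatorname{Null}(B)$. The trace inner product is denoted by $\bullet$. The optimal value of a problem is $v(\cdot)\in[-\infty,+\infty]$, and a relaxation is *exact* if its optimal value is $v(\mathrm P_0)$.

## 2. Convex Relaxations and Their Exactness

### 2.1. The Exactness Condition

For $u\in I_{PSD}$, consider the following system in $y\in\mathbb R^n$:

$$
Q_uy=0,\qquad A^Ty\le_{\mathcal K}0,\qquad (c+ub)^Ty\le0. \tag{1}
$$

**Condition 2.1** (Jiang and Li [8, condition 2.2]). *The interval $I_{PSD}$ has nonempty interior. For every endpoint $u$ of $I_{PSD}$ with $\operatorname{Null}(Q_u)\not\subseteq N$, system (1) has a solution $y\notin N$.*

If $Q_uy=0$, then $Cy=-uBy$. For such a vector, $y\notin N$ is therefore equivalent to $By\ne0$.

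### 2.2. Rounding at the Nearest Convex Multiplier

The following lemma contains the whole argument.

**Lemma 2.1.** *Suppose that Condition 2.1 holds. Let $z\in D$ and $t\in\mathbb R$ satisfy $L_\lambda(z)\le t$ for all $\lambda\in I_{PSD}$. Then there is an $x\in D$ with $f_2(x)\le0$ and $f_1(x)\le t$.*

**Proof.** If $L_\mu(z)\le t$ for all $\mu\ge0$, then $\mu=0$ and $\mu\to\infty$ show that $x=z$ works. Otherwise, fix $\mu\ge0$ with $L_\mu(z)>t$. Then $\mu\notin I_{PSD}$, so the point $u$ of $I_{PSD}$ nearest to $\mu$ is an endpoint, and

$$
(\mu-u)f_2(z)=L_\mu(z)-L_u(z)>0. \tag{2}
$$

The matrix $B$ does not vanish on $\operatorname{Null}(Q_u)$. If it did, then, since $Q_u$ is positive definite on $\operatorname{Null}(Q_u)^\perp$, we would have $Q_u+\epsilon(\mu-u)B\succeq0$ for small $\epsilon>0$. This would give a point of $I_{PSD}$ nearer to $\mu$. Hence Condition 2.1 provides a solution $y$ of (1) with $By\neq0$.

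Take any $\lambda\in I_{PSD}\setminus\{u\}$. Because $Q_\lambda\succeq0$ and $Q_\lambda y=(\lambda-u)By\ne0$, we have

$$
(\lambda-u)\,y^TBy=y^TQ_\lambda y>0. \tag{3}
$$

The numbers $\lambda$ and $\mu$ lie on opposite sides of $u$. By (2) and (3), $f_2(z)$ and $y^TBy$ therefore have opposite signs.

It follows that the quadratic $\theta\mapsto f_2(z+\theta y)$ has a root $\theta>0$. Put $x=z+\theta y$. Then $f_2(x)=0$, and (1) gives $x\in D$ and

$$
f_1(x)=L_u(x)=L_u(z)+\theta(c+ub)^Ty\le t. \qquad\square \tag{4}
$$

**Remark 2.1.** The proof always has $u>0$, because $u$ lies strictly between the nonnegative numbers $\lambda$ and $\mu$. Thus the requirement of Condition 2.1 at the endpoint $u=0$ can be omitted, both here and in Theorem 2.1.

### 2.3. Exactness of the Three Relaxations

Two relaxations besides (SDP$_0$) are studied in [8]. The first is based on aggregation:

$$
\min_{z,t}\ \{t:\ z\in D,\ \ L_\lambda(z)\le t\ \text{ for all }\lambda\in I_{PSD}\}. \tag{AGG}
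$$

Since $L_\lambda(z)$ is affine in $\lambda$, the family of inequalities reduces to two. They are $L_{\lambda_1}(z)\le t$ and $L_{\lambda_2}(z)\le t$ when $I_{PSD}=[\lambda_1,\lambda_2]$. They are $L_{\lambda_1}(z)\le t$ and $f_2(z)\le0$ when $I_{PSD}=[\lambda_1,\infty)$. These two forms are problems (P$_1$) and (P$_2$) of [8].

The second is defined for any nonsingular $U$ with $U^TCU=\operatorname{diag}(\delta)$ and $U^TBU=\operatorname{diag}(\alpha)$:

$$
\begin{aligned}
\min_{\xi,s}\quad & \tfrac12\delta^Ts+c^TU\xi\\
\text{s.t.}\quad & \tfrac12\alpha^Ts+b^TU\xi+e\le0,\\
& U\xi\in D,\qquad \xi_i^2\le s_i,\quad i=1,\dots,n .
\end{aligned}\tag{SOCP}
$$

This is problem (SOCP$_{\rm SD}$) of [8].

**Theorem 2.1.** *Suppose that Condition 2.1 holds. Then*

$$
v(\mathrm P_0)=v(\mathrm{SDP}_0)=v(\mathrm{AGG}),
$$

*and $v(\mathrm{SOCP})$ has the same value for every $U$ as above. If one of these problems has an optimal solution, then all of them do.*

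**Proof.** It suffices to map each feasible point of each problem to a feasible point of the next, in cyclic order, without increasing the objective value.

*From* (P$_0$) *to* (SOCP). Take $\xi=U^{-1}z$ and $s_i=\xi_i^2$.

*From* (SOCP) *to* (SDP$_0$). Take $z=U\xi$ and $Z=zz^T+U\operatorname{diag}(s_i-\xi_i^2)U^T$. Then $Z\succeq zz^T$, $C\bullet Z=\delta^Ts$, and $B\bullet Z=\alpha^Ts$. (If no $U$ is given, replace these two steps by $Z=zz^T$.)

*From* (SDP$_0$) *to* (AGG). Let $t$ be the objective value of $(z,Z)$. For $\lambda\in I_{PSD}$,

$$
L_\lambda(z)\le L_\lambda(z)+\tfrac12Q_\lambda\bullet(Z-zz^T)=t+\lambda\left(\tfrac12B\bullet Z+b^Tz+e\right)\le t .
$$

*From* (AGG) *to* (P$_0$). Apply Lemma 2.1. $\square$

The passage from the SDP to aggregated inequalities is standard; see Fujie and Kojima [2] and Wang and Kılınç-Karzan [14]. Only its elementary direction is used here.

**Remark 2.2.** Theorem 2.1 contains [8, theorems 2.1 and 2.2]. The latter is stated under Condition 2.1 verbatim. The former is stated under [8, condition 2.1], which is the same condition in diagonal coordinates. To see this, put $y=Uw$ and

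$$
J=\{i:\delta_i+u\alpha_i=0\},\qquad \hat J=\{i:\delta_i=\alpha_i=0\}.
$$

Then $Q_uy=0$ means that $w$ is supported on $J$, and $y\in N$ means that $w$ is supported on $\hat J$. So the condition asks, whenever $J\setminus\hat J\neq\emptyset$, for a vector $w$ supported on $J$ and nonzero somewhere on $J\setminus\hat J$, with $A^TUw\le_{\mathcal K}0$ and $(c+ub)^TUw\le0$. This is the form used in [8].

The statement of [8, theorem 2.1] also assumes the Slater condition, that $C$ and $B$ are not both positive semidefinite, and that (SOCP) has an optimal solution. We need neither of the first two assumptions, and we use the third only to conclude that (P$_0$) attains its value.

### 2.4. Two Variants

**Finite maximum objective.** Let $f_1(z)=\frac12z^TCz+\max_{1\le l\le p}(c_l^Tz+\omega_l)$. Replace the last inequality of (1) by $(c_l+ub)^Ty\le0$ for all $l$, and assume Condition 2.1 in this form. The proof of Lemma 2.1 changes only in (4), which becomes

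$$
f_1(x)=L_u(x)\le L_u(z)+\theta\max_l\,(c_l+ub)^Ty\le t .
$$

Conversely, each feasible $z$ of (P$_0$) gives the feasible point $(z,f_1(z))$ of (AGG). Hence (AGG) is exact, and (P$_0$) attains its value whenever (AGG) does. This gives [8, theorem 2.3].

**Case where $I_{PSD}$ is a singleton.** Let $I_{PSD}=\{u\}$. In place of Condition 2.1, suppose that (1) has a solution with $y^TBy<0$ and, if $u>0$, also one with $y^TBy>0$. Then the conclusions of Lemma 2.1 and Theorem 2.1 still hold. Indeed, by (2), $f_2(z)$ is nonzero, and it can be negative only if $u>\mu\ge0$. So we can choose $y$ with $f_2(z)\,y^TBy<0$ and proceed to (4).

This gives [8, theorem 2.7], whose hypothesis has three alternatives in diagonal coordinates. The first has $\alpha_i>0$ on $J\setminus\hat J$. It cannot occur, since $u+\epsilon$ would lie in $I_{PSD}$ for small $\epsilon>0$. The second has $\alpha_i<0$ on $J\setminus\hat J$. It likewise forces $u=0$, and it supplies a solution of (1) with $y^TBy<0$. The third supplies solutions of both signs.

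## 3. Necessity of the Condition

Condition 2.1 does not involve the constant $e$, so it guarantees exactness for all $e$ at once. Conditions that use the right-hand sides can certify further individual instances (Locatelli [10]). For definite pencils, however, no weaker condition than that of Remark 2.1 works for every $e$. This result is not used in Section 2.

**Theorem 3.1.** *Suppose that $D\ne\emptyset$ and that $Q_\lambda\succ0$ for some $\lambda\ge0$. With all data other than $e$ fixed, the following are equivalent:*

1. *$v(\mathrm P_0)=v(\mathrm{SDP}_0)$ for every $e\in\mathbb R$.*
2. *System (1) has a nonzero solution at every endpoint $u>0$ of $I_{PSD}$.*

**Proof.** The assumption $Q_\lambda\succ0$ gives $N=\{0\}$ and $\operatorname{int}(I_{PSD})\neq\emptyset$. Hence statement 2 implies statement 1 by Theorem 2.1 and Remark 2.1.

Assume statement 1, and let $u>0$ be an endpoint. The matrix $Q_u$ is singular, since otherwise $u$ would be an interior point. Choose $w\ne0$ with $Q_uw=0$ and put $\beta=w^TBw$. Then $w^TCw=-u\beta$. Also $\beta\ne0$, because $(\lambda-u)\beta=w^TQ_\lambda w>0$.

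Write $q(x)=\frac12x^TBx+b^Tx$ and fix $z\in D$. For $k=1,2,\dots$, take $e=-q(z)-k\beta$. The pair $(z,\,zz^T+2kww^T)$ is feasible for (SDP$_0$) with objective value $f_1(z)-uk\beta$. By statement 1, there is an $x_k\in D$ with

$$
q(x_k)\le q(z)+k\beta,\qquad f_1(x_k)\le f_1(z)-uk\beta+1 .
$$

One of the right-hand sides tends to $-\infty$, so $\|x_k\|\to\infty$. Adding $u$ times the first inequality to the second gives

$$
\tfrac12x_k^TQ_ux_k+(c+ub)^Tx_k\le f_1(z)+uq(z)+1. \tag{5}
$$

Let $y$ be a limit point of the unit vectors $x_k/\|x_k\|$. Dividing (5) by $\|x_k\|^2$ gives $y^TQ_uy\le0$ in the limit, and thus $Q_uy=0$. Dropping the nonnegative quadratic term in (5) and dividing by $\|x_k\|$ gives $(c+ub)^Ty\le0$. Finally, $(d-A^Tx_k)/\|x_k\|\in\mathcal K$ and $\mathcal K$ is closed, so $A^Ty\le_{\mathcal K}0$. Hence $y$ is a nonzero solution of (1). $\square$

## 4. Conclusions

Under the condition of Jiang and Li, every feasible point of the SDP relaxation of the GETRS can be rounded, without loss in objective value, by at most one step along a null vector of the pencil. The nearest convex multiplier to a violated one identifies that vector, and this reduces the exactness theorem to a short argument in linear algebra. When the conic constraint is feasible and $C+\lambda B\succ0$ for some $\lambda\ge0$, the condition at the nonzero endpoints characterizes exactness for all values of $e$. We have not determined the corresponding characterization when $C$ and $B$ have a common nonzero null vector.
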